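# Two-label problems without a planar signed minor and their application to image segmentation and independent sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pairwise labelling problem with two labels determines a signed graph: monotone (submodular) pairs of neighbours are positive edges, and antimonotone pairs are negative edges. For every fixed planar signed graph H we construct a polynomial algorithm that is defined on all such problems, with arbitrary unary terms. It outputs either an optimal labelling or a refusal, and it refuses only if H is a minor of the signed graph. Consequently, unless P = NP, the problems on a minor-closed class of signed graphs are polynomially solvable exactly when the class omits some planar signed graph. In particular, a maximum weight independent set can be found in polynomial time in graphs that exclude a fixed planar graph as an odd minor. The degree of the polynomial depends on H. The proof uses the structure theory of graph minors.

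## 1. FORMULATION OF THE PROBLEM AND OF THE RESULT

Let G be a graph whose vertices are pixels and whose edges are pairs of neighbours. Parallel edges are allowed and loops are not. A labelling k gives each pixel a label −1 or +1. The problem is to minimise the penalty

P(k) = Σ_{e=uv} g_e(k(u), k(v)) + Σ_v q_v(k(v)),  (1)

where the functions are given by tables of rational numbers.

Each g_e(k,k′) can be written uniquely as an affine function minus J_e·kk′. It is *monotone* if J_e ≥ 0 and *antimonotone* if J_e ≤ 0. Let every edge carry a sign σ_e = ±1. We call (1) a *problem on the signed graph G* if σ_eJ_e ≥ 0 for all e. The functions q_v are unrestricted. Every problem (1) is a problem on some signed graph.

The sign of a walk is the product of the signs of its edges. *Switching* a vertex reverses the signs of its edges, which corresponds to renaming its two labels. A signed graph is *balanced* if it has no negative cycle, or equivalently if it can be switched to have only positive edges. A *minor* is obtained by deleting vertices and edges, switching, and contracting positive edges; loops are discarded.

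**Theorem 1.** For every planar signed graph H there is a polynomial algorithm which, given any signed graph G and any problem on G, outputs either an optimal labelling or a refusal. It refuses only if H is a minor of G.

**Theorem 2.** Let 𝒞 be a minor-closed class of signed graphs. If 𝒞 omits some planar signed graph, the problems on members of 𝒞 are solvable in polynomial time. Otherwise they are NP-hard.

The first part of Theorem 2 follows from Theorem 1. For the second, let a pixel with label +1 pay −1, and let an edge with both labels +1 pay 2. This is the independent set problem, with all edges negative, and it is NP-hard on planar graphs [5].

Schlesinger and Flach [16] proposed algorithms that accept every problem and may refuse, but never err. They divide the known solvable subclasses according to whether the functions or the neighbourhood are restricted. With two labels, the first kind of restriction leads to balanced graphs. The second leads to bounded treewidth, that is, to the exclusion of an unsigned planar minor [13]. Theorem 2 contains both and classifies all their minor-closed mixtures.

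Mixed restrictions have been studied mainly for independent sets. Polynomial algorithms are known for graphs without an odd K₄ [7] and for graphs with boundedly many disjoint odd cycles, first on a fixed surface [2] and then in general [4]. The papers [8, 1] pursue the question of which odd-minor-closed classes are tractable. To our knowledge the widest earlier result of this kind is that of [1], for bounded odd-cycle-packing-treewidth. It does not cover, for example, grids with many disjoint odd cycles along the frame.

Several ideas below come from earlier work. Lemma 1 is roof duality [10]. Integer heights and curves with a prescribed homology class are used in [2], and dynamic programming over curves that end on vortices is used in [4]. Section 5 adapts these tools to arbitrary signs of non-contractible cycles and to unbalanced vortices. The covering argument of Section 4 is modelled on distances on a surface [14]; a related structure theorem for marked vertices appears in [12].

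## 2. DESCRIPTION OF THE APPROACH

After subdividing edges we may assume that H is simple and has ℓ ≥ 1 edges. "Bounded" always means bounded in terms of H.

### 2.1. Normal problems

Orient every edge e = uv. For a function x on the vertices put δx(e) = (x(u) − σ_e x(v))/2. A problem is *normal* if its penalty is

Σ_e c_e(δk(e)), where c_e(y) = a_e·max(y,0) + b_e·max(−y,0) and a_e, b_e ≥ 0.  (2)

**Lemma 1.** From a problem on G one can compute in polynomial time a normal problem on G and the difference between their minima.

*Proof.* Write

P(k) = const + Σ_e w_e |k(u) − σ_e k(v)| + Σ_v r_v k(v), with w_e = |J_e|.

This formula defines a convex function on the cube of vectors with entries in [−1,1]. Let x^τ(v) be the sign of x(v) if |x(v)| > τ, and 0 otherwise. Then P(x) = ∫₀¹ P(x^τ) dτ. Hence linear programming gives a minimiser x with entries 0, ±1.

For a labelling k, let k′ agree with x where x ≠ 0 and with k elsewhere. The integral formula at (2x+k)/3, together with convexity, gives

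P(k′)/3 + 2P(x′)/3 ≤ P(k)/3 + 2P(x)/3

for some point x′ of the cube. Thus P(k′) ≤ P(k), and we may fix the pixels with x ≠ 0.

The remaining function has the same form and is minimal at 0. So there are φ_e ∈ [−w_e, w_e] for which its linear part equals Σ φ_e(k(u) − σ_e k(v)). Put a_e = 2(w_e+φ_e) and b_e = 2(w_e−φ_e). Edges at fixed pixels are kept, with zero penalties. ■

The equations for φ have two entries ±1 in each column, so their basic solutions are half-integral relative to the data. The lemma therefore multiplies the common denominator by at most 8.

On a balanced graph the minimum of (2) is zero, so Lemma 1 solves the problem. This is the trivial equivalent of [16].

### 2.2. Known results on minors

A *model of K_t* consists of t disjoint, connected, pairwise adjacent vertex sets, called branch sets. Let G have n vertices. If G−X has a component with more than n/2 vertices, denote it by γ(X).

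**Fact A** (local structure theorem [15]; polynomial algorithm in [9]). For every t there are α, θ₀ and a polynomial algorithm with the following property. If γ(X) exists whenever |X| ≤ θ₀, the algorithm finds one of two objects.

(i) A model of K_t such that, for |X| < t, every branch set disjoint from X lies in γ(X).

(ii) A set A of at most α vertices and a decomposition of G−A into edge-disjoint subgraphs G₀, G₁, … with these properties.

- G₀ is drawn on a surface of Euler genus at most α. The other subgraphs meet each other only in vertices of G₀.
- Each G_j, j ≥ 1, has a closed disc whose boundary contains the vertices shared by G_j and G₀. The interiors of the discs avoid each other and the drawing.
- All but at most α of the G_j are *cells*. A cell shares at most three vertices with G₀, called its *attachments*.
- Each remaining G_j is a *vortex*. If w₁, …, w_s are its shared vertices in order around the disc, it has a path decomposition with *bags* X₁, …, X_s, where w_i ∈ X_i and |X_i ∩ X_{i+1}| ≤ α. The attachments of X_i are w_i and the vertices it shares with the other bags of this vortex.
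- Every cell and every bag has at most n/2 *inner* vertices, that is, vertices other than attachments.

This is the cited theorem for the tangle that directs each separation of order at most θ₀/3 towards the component with more than n/2 vertices.

**Fact B** [6]. There is t = t(H) with the following property. Let a signed graph without the minor H contain a model of K_t. Then for some set A of at most t−2 vertices, a balanced block of G−A meets every branch set disjoint from A.

In [6] this is stated for graphs with all edges negative and an excluded odd clique. Subdividing the positive edges gives the form above, because a large all-negative clique has H as a minor.

**Fact C** [3]. Let a graph have Euler genus at most g, and let every vertex lie within distance R of a set of p vertices. Then its treewidth is at most a function of g, p and R.

We take t from Fact B, and then α and θ₀ from Fact A.

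### 2.3. The algorithm

It suffices to compute the minimum, since an optimal labelling is then found by fixing pixels one at a time. Fixing a pixel deletes it and changes only unary terms.

A block B of G−A is *central* if every component of G−A−B has at most n/2 vertices. A central block always exists. Indeed, if some component is larger, pass to a block that meets this component and contains its neighbour in B, if it has one; the largest component then shrinks.

Each component of G−A−B has at most one neighbour in B. So once A is labelled, at most two recursive calls replace the component by a unary term or a constant. This leaves a problem on B.

The algorithm uses a constant θ ≥ max(θ₀, t, α+2), chosen in Section 3.2.

1. If some X with |X| ≤ θ leaves only components with at most n/2 vertices, try all labellings of X and solve the components recursively. Otherwise apply Fact A.
2. In outcome (i), search for a set A with |A| ≤ t−2 such that G−A has a balanced central block. If there is none, refuse. Otherwise try all labellings of A and solve the problem on the block by Lemma 1.
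3. In outcome (ii), take a central block B of G−A. It is 2-connected, because Step 1 failed. Search for a *clean lake* (Sections 3 and 4), and refuse if none is found.
4. For each labelling of A, solve the problem on B with the help of the lake (Section 5).

A refusal of a recursive call is passed on.

Step 2 does not refuse when H is not a minor of G. Take A and the block from Fact B. A remaining component with more than n/2 vertices would equal γ(A∪{v}) for some vertex v of the block. It would then contain a whole branch set, although that branch set meets the block.

We shall see that all recursive calls concern minors of G with at most n/2 vertices, and that together they have at most Cn vertices, with C bounded. The recursion thus has depth at most log₂n and makes polynomially many calls. Each level multiplies denominators by a constant and magnitudes by a polynomial factor, so all numbers have polynomial length.

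## 3. THE SKELETON AND ITS LAKES

### 3.1. The skeleton

Restrict the decomposition (ii) to B. In each cell, group the components formed by the inner vertices according to their sets of neighbours. A group together with its incident edges is a *flap*, and its at most three neighbours are its attachments. A flap is *good* if it is balanced, and *bad* otherwise.

In each good flap, switch and contract one component to a single vertex, the *centre*. Keep one edge from the centre to each attachment and delete the rest of the flap. The result B′ is a minor of B. A path through such a star has the same sign as any path through the flap between the same attachments.

**Lemma 2.** A normal problem on B can be turned in polynomial time into a normal problem on B′ with the same minimum.

*Proof.* Switch a good flap to be positive, and let Ω be its set of attachments. For I ⊆ Ω let f(I) be the least penalty of the flap when exactly the attachments in I have label +1. Lemma 1 computes f. It is a minimum cut function, so it is nonnegative and submodular, and f(∅) = f(Ω) = 0.

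Let the edge from v ∈ Ω to the centre pay f({v}) for the labels (+1,−1), and f(Ω∖{v}) for (−1,+1). The two labels of the centre then cost

Σ_{v∈I} f({v}) and Σ_{v∉I} f(Ω∖{v}).

By submodularity both sums are at least f(I). Since |Ω| ≤ 3, one of them equals f(I). ■

The *skeleton* Γ is a graph on the surface. We call its vertices nodes.

- Start with G₀ ∩ B.
- In the disc of each cell, draw the edges between its attachments. Also draw one node for each flap, joined to its attachments. The node of a good flap is identified with its centre.
- In the disc of each vortex, draw a path with one node per bag, running along the boundary. Join the i-th node to w_i if w_i ∈ B. The nodes of this path lie on a common face.

The nodes of bags and of bad flaps are *compound*. The others are *plain*, and they are vertices of B′. Edges between plain nodes have their signs from B′, and the other edges are positive. Assign each edge of a vortex to one bag containing it. Then every edge of B′ either is an edge of Γ or belongs to one compound node.

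For a vertex v of B′, let M(v) consist of v, if v is a node, and of the compound nodes that contain v as an inner vertex or attachment. The set M(v) is connected in Γ, and so is M(u)∪M(v) for every edge uv. Hence all these sets lie in one component, and we discard the other components. Replacing the faces by discs, we may assume that Γ is cellularly embedded in a surface Σ of Euler genus at most α.

We give the nodes weights. Each vertex of G−A that is connected to B in G−A is sent to the nearest vertex of B. If that vertex is inner in a good flap, it is sent on to the centre. From the resulting vertex v of B′ it is sent to a fixed node of M(v). The *weight* of a node is the number of vertices sent to it. The total weight is at most n.

**Lemma 3.** If S is a set of nodes and α + (2α+3)|S| ≤ θ, then Γ−S has a component Γ_S of weight more than n/2.

*Proof.* Let X consist of A, the nodes of S that belong to G₀, and the attachments of the cells and bags from which the other nodes of S arise. Then |X| ≤ θ.

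The component γ(X) is too large to lie inside one of these cells or bags, so it avoids them. It is also too large to avoid B. Its part in B is connected, and each of its other vertices hangs at a vertex of that part. So the sets M(v) used for the vertices of γ(X) have a connected union that avoids S. ■

Clearly S ⊆ S′ implies Γ_{S′} ⊆ Γ_S.

### 3.2. Lakes

Two nodes are *cofacial* if they lie on a common face. A *step* is a move between cofacial nodes, and balls are measured in steps. A nonempty set X of nodes is *p-narrow* if it contains at most p *sources* from which all of X can be reached by at most p steps inside X.

Section 4.2 fixes a bounded number p*, independent of θ. All narrow sets below have p ≤ p*.

**Lemma 4.** Let v, v′ be nonadjacent vertices of a graph of Euler genus at most g. Let every neighbour of v be joined to one of p given vertices by a path of length at most R that avoids v and v′. Then v and v′ can be separated by at most c(g,p,R) other vertices.

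*Proof.* Otherwise there are very many internally disjoint paths P_j from v to v′. Take a breadth-first forest from the p given vertices, avoiding v and v′. Keep only its paths to the second vertices of the P_j. It has depth at most R, so some vertex z has many children.

Below each child choose a path Q_j from that child to the second vertex of some P_j. These paths are disjoint and have at most R vertices each. Discard the index with z ∈ P_j, if any. Each Q_j meets at most R of the other paths P_i. So we can keep a fraction 1/(2R+1) of the indices such that no Q_j meets a P_i with i ≠ j.

The sets (P_j ∪ Q_j) − {v,v′} are now disjoint and connected, and each is adjacent to v, v′ and z. This gives a minor K_{3,s} with s > 2g+2, contrary to Euler's formula. ■

Put c = c(α+2(p*+α), p*, 2p*+1) and λ = 2c+1. Let w be the bound of Fact C for α, p* and 2p*+1. Choose θ so large that Lemma 3 applies whenever |S| ≤ (w+1)λ. A set of nodes is *large* if it meets Γ_S for every S with |S| ≤ λ.

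Let Λ be a component of Γ−X. Let F be a thin closed neighbourhood of Λ, together with the faces all of whose nodes lie in Λ. The boundary circles of F are the *holes* of Λ. Each hole is crossed by an edge leaving Λ. List the leaving edges as e₁, …, e_m, hole after hole and in cyclic order along each hole. Let u_i ∈ X be the outer end of e_i.

**Lemma 5.** Let X be p-narrow.

(a) Exactly one component of Γ−X is large. We call it the *lake* Λ(X).

(b) The lake has at most p+α holes.

(c) Γ−Λ(X) has a path decomposition W₁, …, W_m with u_i ∈ W_i and |W_i ∩ W_{i+1}| ≤ c.

All these objects can be computed in polynomial time.

*Proof.* Form Γ⁺ by placing a new vertex in each face that has a node of X, joined to the nodes of that face. Every node of X and every new vertex is joined to a source by a path of length at most 2p+1 that uses only such vertices.

(a) Suppose that two components are large. Contract them in Γ⁺ and apply Lemma 4. They are separated in Γ by a set S of at most c nodes outside both. But both lie in Γ_S, a contradiction.

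Suppose that no component is large. Then each component U avoids Γ_{S(U)} for some set S(U) of at most λ nodes. Contract all components. By Fact C, applied to the contracted Γ⁺, the contracted Γ has treewidth at most w. So it has a set Z of at most w+1 vertices whose removal leaves only components of weight at most n/2. Obtain S from Z by replacing each contracted U by S(U). Then Γ_S is connected, avoids all nodes represented in Z, and has weight more than n/2. This is a contradiction.

(b) Every component of Σ−F contains some u_i, and hence a source. So the holes cut Σ into at most p+1 parts. On a surface of Euler genus at most α, any b disjoint simple closed curves leave at least b−α+1 parts. The bound follows.

(c) Delete the lake from Γ⁺, keeping the portions of the e_j outside F. Join their cut points by a path along each hole. Link these paths, in order, into a single path; each linking edge raises the Euler genus by at most 2. Cut this path between positions i and i+1, and contract the halves to v and v′. By Lemma 4, at most c nodes of Γ−Λ(X) meet all its paths from {u₁,…,u_i} to {u_{i+1},…,u_m}.

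For 1 ≤ i < m, take a separation (A_i,B_i) of Γ−Λ(X) of least order with the first set in A_i and the second in B_i. Among these take A_i smallest and B_i largest. By submodularity, A_i ⊆ A_j and B_i ⊇ B_j for i < j. Put W_i = A_i ∩ B_{i−1}, where B₀ and A_m are the whole vertex set of Γ−Λ(X).

The separations are found by minimum cuts, and largeness is tested by enumeration. ■

Let X_init be the union of the balls of radius 2 around one bag node of each vortex and around one arbitrary node. It is (α+2)-narrow, and it contains all bag nodes and all nodes cofacial with them.

A face of Γ is *odd* if its boundary walk is negative or passes through the node of a bad flap. The nodes of odd faces are *spots*. A lake Λ(X) is *clean* if X ⊇ X_init and the lake contains no spot.

## 4. SEARCH FOR A CLEAN LAKE

### 4.1. Well separated odd faces produce H

**Lemma 6.** There is a bounded L with the following property. Let Λ be a subgraph of Γ−X_init. Suppose that Σ contains ℓ+1 disjoint closed discs such that:

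- all nodes and edges of Γ in the discs belong to Λ;
- each disc contains L disjoint concentric cycles, and an odd face whose nodes lie strictly inside the innermost cycle;
- the innermost cycles of any two discs are joined by L disjoint paths of Λ.

Then H is a minor of B.

*Proof.* We first find in Λ a copy of H in which each edge passes through a cycle around its own odd face. We then use the odd faces to choose the signs.

*Straightening.* In each disc consider the annulus between the first and the last cycle. Choose in it L disjoint concentric cycles C₁, …, C_L, numbered outwards, and L disjoint paths from C₁ to C_L, with the fewest edges in their union. We may assume that the paths meet C₁ and C_L only at their ends. We claim that each path meets each cycle in a single subpath.

No path leaves a cycle and returns to it without meeting another cycle. Otherwise this excursion could replace an arc of the cycle. That arc has an edge lying on no path, so the union would shrink.

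Now let i be least such that some path leaves C_i outwards and returns to it. This excursion and an arc of C_i bound a disc in the annulus. Another path meeting the arc could escape from this disc only inwards. It would then visit C_{i−1} both before and after C_i, contrary to the choice of i. So the first path can be rerouted along the arc, and again the union shrinks. An inward excursion from C_i would give an outward one from C_{i−1}, so the claim follows.

The cycles and paths thus form a cylindrical grid minor. We call the paths *rays*.

*A drawing of H.* Draw H below a horizontal line, with straight non-vertical edges. Choose a point on each edge so that the upward half-lines from these points are disjoint and avoid the vertices. Pull each point up across the line, pushing ahead of it the edges that it meets. Above the line there are now ℓ groups of at most ℓ nested arches. The innermost arch of each group belongs to the edge that was pulled.

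Below the line there remains a plane graph H⁻ with terminals on the line. Such a graph is a minor of any cylindrical grid with enough rays and cycles. Its terminals can be placed at any outer ends of rays in the right cyclic order, since extra cycles allow them to be shifted one at a time.

Fix a multiple ν ≥ 4ℓ³ of ℓ for which ℓν rays suffice. Then fix a sufficient number μ ≥ ℓ of cycles, and put L = μ+ℓν.

*Linking the discs.* Number the discs 0, …, ℓ. Select ℓν rays in disc 0 and ν rays in each other disc. The *root* of a selected ray is its last node on C_μ. Delete from Λ all nodes on or inside the cycles C_μ, except the roots. We claim that ℓν disjoint paths join the roots of disc 0 to the other roots.

Let S have fewer than ℓν nodes. It misses a selected ray of disc 0, and a selected ray of some disc i ≥ 1. In every disc it misses a cycle outside C_μ. It also misses one of the L given paths between discs 0 and i. Replace the parts of this path inside the missed cycles by arcs of those cycles. Together with the two rays and the missed cycles of discs 0 and i, this connects two roots while avoiding S and the deleted nodes. Menger's theorem proves the claim.

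Colour each root of disc 0 by the disc to which it is linked. Scan these roots in order. Close an interval as soon as it has ν/ℓ roots of one unused colour, and declare that colour used. This produces ℓ disjoint intervals with different colours. By the Erdős–Szekeres theorem, each interval has 2ℓ roots of its colour whose partners appear in the same or in the reverse order.

Assign the groups of arches to these intervals in order, and realise H⁻ in disc 0. Realise the arches of a group in its disc as follows.

- The middle pair of rays runs down to C₁. If the group belongs to the edge e, call this cycle C(e).
- For j ≥ 2, the j-th pair from the middle runs down to C_j. It is joined along the arc of C_j that avoids the rays nearer the middle.

We obtain disjoint connected sets for the vertices of H. For each edge e, two paths lead from the sets of its ends to distinct nodes of C(e). These objects are otherwise disjoint, and none enters the interior of a cycle C(e).

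*Choosing the signs.* Lift this configuration to B, replacing each flap node by one component of its flap. Then C(e) lifts to a cycle Ĉ, which the two paths reach at distinct vertices.

Let I consist of the vertices of G₀ strictly inside C(e), and of the inner vertices of two kinds of flaps: those whose node is strictly inside C(e), and those whose node is on C(e) and has a neighbour strictly inside. A flap of the second kind has its other two attachments on C(e). Hence all neighbours of I outside I lie on Ĉ, and I meets the lifted configuration only in Ĉ.

Since B is 2-connected, so is the subgraph induced by I ∪ V(Ĉ). This subgraph has a negative cycle, because of the odd face. Two disjoint paths to that cycle show that any two of its vertices are joined by paths of both signs.

Switch spanning trees of the vertex sets to be positive. Give each edge of H a path of the required sign, and contract. The result is H. ■

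### 4.2. Covering the spots

**Lemma 7.** There is a polynomial search which either finds a clean lake or fails. It fails only if H is a minor of G.

*Proof.* We keep a p-narrow set X₀, initially X_init. Let Λ₀ = Λ(X₀). Close each hole of its surface F by a disc, obtaining a surface Σ₀. The faces of Λ₀ containing these discs are called *caps*. In this proof, steps and balls refer to Λ₀ on Σ₀. Put

N = p+α+ℓ+1, R = 2L+1, ρ = 2R+1.

A *test set* is a union of at most N+L balls of radius at most ρ+L. There are polynomially many test sets. A node on a cap is cofacial in Γ with a node of X₀. Hence, for a test set Y, the set X₀∪Y is p′-narrow in Γ, where p′ = p+N+ρ+L+1. Write Λ[Y] = Λ(X₀∪Y). It is a component of Λ₀−Y.

*The search.* If the closed surface of some Λ[Y] has smaller Euler genus than Σ₀, replace X₀ by X₀∪Y and start again. This happens at most α times. So we may define p* by applying the map p ↦ p′ to α+2 a total of α+1 times. When the genus no longer drops, return a clean Λ[Y] if there is one, and fail otherwise.

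Suppose that the search fails. We use three properties.

(P1) Every face of Λ[Y] on Σ₀ is an open disc. This follows from Euler's formula, since the genus does not drop.

(P2) If Y ⊆ Y′, then Λ[Y′] ⊆ Λ[Y]. This follows from Lemma 5(a). In particular, Λ[Y] meets Λ[Y′] whenever Y∪Y′ is a test set.

(P3) If a node of Λ[Y] is cofacial with a node outside Λ[Y], then it is cofacial with a node of Y. To see this, follow the boundary of the common face.

*Pockets.* A *pocket* is a face of some Λ[S], |S| ≤ L, that contains a node of Λ₀. Its *rim* consists of its nodes adjacent to Λ[S], and is a subset of S. By (P1), the edges entering the pocket are cyclically ordered, and consecutive ones lie on a common face of Λ₀. So any two rim nodes are fewer than L steps apart.

The rim separates the other nodes of the pocket from the rest of Λ₀. Therefore a connected set that meets Λ[S] and avoids the rim avoids the pocket.

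Every spot s of Λ₀ lies in a pocket, as the choice S = {s} shows. Choose for s a pocket with the most nodes, and a node a(s) of its rim. We call a(s) an *anchor*.

For a node a, let Λ_j(a) = Λ[Ball(a,j)], and let Z(a) be the set of nodes of Λ₀ outside Λ_R(a). The complement of each Λ_j(a) is connected under steps. Choose anchors a₁, a₂, … greedily. The anchor a_i has the largest |Z(a_i)| among the anchors in Λ[Ball({a₁,…,a_{i−1}}, ρ)].

Suppose that this process stops with a set Q of fewer than N anchors. Then every anchor lies outside Λ[Ball(Q,ρ)]. Applying (P3) repeatedly, we see that every chosen rim avoids Λ[Ball(Q,ρ+L)]. By (P2) this lake avoids all the chosen pockets, so it is clean. But the search failed. Hence N anchors are chosen.

*The sets Z(a_i) are disjoint.* Let i < j. Since a_j ∈ Λ_ρ(a_i), property (P3) shows that a_j is more than R+1 steps from Z(a_i). By (P3) again, Z(a_i) lies either wholly inside or wholly outside Λ_R(a_j). In the second case Z(a_j) would properly contain Z(a_i), contrary to the choice of a_i.

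*Concentric cycles.* Let a = a(s) be a chosen anchor. All nodes outside Λ_j(a) lie in one face D_j of Λ_j(a), which is an open disc. Every boundary node of D_j is cofacial with a node inside D_j. By (P3) it belongs to Ball(a,j+1). So the closure of D_j lies in the open disc D_{j+1}, and the boundary of D_j contains a cycle enclosing D_j.

The values j = L+1, …, 2L give L disjoint concentric cycles. The outermost bounds a closed disc with all its nodes in Z(a). The nodes of the pocket of s lie in D_L. The nodes cofacial with s lie in D_{L+1}, strictly inside the innermost cycle.

*Links between the discs.* Suppose that a set S of fewer than L nodes meets all paths of Λ₀ between the innermost cycles of two discs. Then Λ[S] avoids one of these cycles, say the one around a(s). By (P2), Λ[S] has a node outside the disc of this cycle, so it avoids that whole closed disc. The disc therefore lies in a pocket. This pocket contains s and has more nodes than the one chosen for s, a contradiction. So L disjoint paths exist.

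By Lemma 5(b), at most p+α of the N disjoint discs contain a cap. The others consist of faces of Γ and satisfy the conditions of Lemma 6. Hence H is a minor of G. ■

## 5. OPTIMAL LABELLING IN THE PRESENCE OF A CLEAN LAKE

Let Λ be a clean lake, and let the labels of A be fixed. By Lemmas 1 and 2 it remains to solve a normal problem on B′. No node of Λ is compound or adjacent to a compound node. So Λ has the same incident edges in B′ as in Γ.

### 5.1. The part outside the lake

Take W₁, …, W_m from Lemma 5(c), and put

S_i = (W_{i−1} ∩ W_i) ∪ (W_i ∩ W_{i+1}) ∪ {u_i},

with W₀ and W_{m+1} empty. Then |S_i| ≤ λ, so Λ lies in Γ_{S_i}. The set W_i∖S_i is a union of other components of Γ−S_i. Hence its weight is less than n/2.

Let S_i* consist of the plain nodes of S_i and the attachments of its compound nodes. Its size is bounded.

Give each edge of B′−Λ an index. An edge of Γ gets an index i for which W_i contains both ends. All edges belonging to a compound node get the first i for which W_i contains that node. Let E_i be the set of edges with index i. The leaving edge e_i is also given the index i, but is not included in E_i.

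A vertex v outside Λ is *open at i* if it has incident edges with indices both ≤ i and > i. In that case the connected set M(v) meets W_i ∩ W_{i+1}, and v is not inner in a compound node. Hence v ∈ S_i*.

A *state* s_i, for 0 ≤ i ≤ m, is a labelling of the following vertices: those open at i, the vertex u_{i+1} if i < m, and the first u_j of each hole. There are boundedly many states for each i.

Let Φ_i(s_{i−1},s_i) be the least penalty of E_i over the labellings that agree with both states. It is infinite if the states conflict. Then the least penalty of B′−Λ with prescribed labels κ_i of the u_i is

min Σ_i Φ_i(s_{i−1},s_i),  (3)

taken over the sequences of states that assign these labels.

To compute Φ_i, also try all labellings of S_i*. Each remaining component of the graph formed by E_i is of one of two kinds:

- it consists of inner vertices of one compound node;
- all its vertices v satisfy M(v) ⊆ W_i∖S_i.

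In either case it has at most n/2 vertices, and we solve it recursively. These components are disjoint for different i, and each is used boundedly many times. This is what Section 2.3 requires.

### 5.2. Heights and strands

Work on the surface F of the lake. Place a vertex z_i where e_i crosses the boundary, and let e_i end there, with its sign and penalty unchanged. The vertex z_i receives the label κ_i.

The boundary arc from z_i to the next such vertex of the same hole becomes a *boundary edge* f_i, with zero penalty. It may be a loop. It lies on one new face, and we choose its sign so that this face is positive. The other faces are positive because the lake is clean. All faces are discs.

The value δκ(f_i) is determined by s_{i−1} and s_i. We call i *active* if this value is nonzero. Let E be the set of all edges on F; those other than the f_i are *inner*.

A *height function* x assigns odd integers to the vertices on F, with x(z_i) = κ_i. Consider the labelling k = sign x. If δk(e) = 1 then δx(e) ≥ 1, and if δk(e) = −1 then δx(e) ≤ −1. Hence

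Σ_e c_e(δk(e)) ≤ Σ_e c_e(δx(e)).  (4)

So we may minimise over height functions instead of labellings.

A *side* is an occurrence of an edge in the boundary walk of a face. Let v₀, …, v_r = v₀ be such a walk, and let π_j be the product of its first j signs. Since π₀ = π_r = 1, we have

Σ_j (π_{j−1}x(v_{j−1}) − π_j x(v_j))/2 = 0.

Each term is ±δx(e) for the corresponding edge e. Thus y = δx satisfies, at every face, a *conservation law*

Σ_{sides s of the face} ε_s y(e_s) = 0,  (5)

with fixed coefficients ε_s = ±1.

**Lemma 8.** One can compute a linear map χ(y,κ) with boundedly many coordinates, whose coefficients are multiples of 1/2 of absolute value at most 2, and which has the following property. An integer vector y equals δx for a height function x if and only if it satisfies (5), agrees with δκ on the boundary edges, and has χ(y,κ) = 0.

*Proof.* Let T be a spanning tree of Λ together with e₁. Cutting F along T leaves it connected. So the inner edges outside T include a set T* that forms a spanning tree on the faces. By Euler's formula, the number of remaining inner edges is 1 minus the Euler characteristic of F. This number is bounded.

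Given y and κ, there is a unique height function x with δx = y on T. Let χ list the values of y−δx on the remaining inner edges. The conditions of the lemma are clearly necessary.

If they hold, then y−δx satisfies (5) and is supported on T*. Removing the leaves of T* one at a time shows that it is zero. ■

Write χ(y,κ) = χ₀(y) + Σ_i κ_iχ_i.

A *strand* is a sequence of edges, each carrying a value ±1. It enters each inner edge through one side and leaves through the other. The side by which it leaves an edge and the side by which it enters the next one belong to the same face, and contribute opposite amounts to (5). A *closed* strand is cyclic and has only inner edges. An *open* strand begins and ends with boundary edges and has no other boundary edges.

The *vector* of a strand is obtained by adding up its values on each edge, and it satisfies (5). The *price* of a strand is the sum of the numbers c_e(value) along it.

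Strands of length at most |E| give only polynomially many values of χ₀. So dynamic programming over the length computes two tables in polynomial time:

- the least price of an open strand with given end edges, end values and value of χ₀;
- the least total price of a family of closed strands, of total length at most |E|, with a given total value of χ₀.

A *scheme* consists of a sequence of states, a pairing of its active indices, an open strand for each pair with end values δκ(f_i), and a family of closed strands. We require χ(y,κ) = 0, where y is the sum of all the vectors. The cost of the scheme is Σ Φ_i plus the prices of all strands.

**Lemma 9.** The least cost of a scheme equals the minimum of the normal problem on B′. It is attained by a scheme whose strands have total length at most |E| and can be drawn on F as disjoint simple curves.

*Proof.* In any scheme, Lemma 8 gives y = δx for a height function x. Each c_e is subadditive, so Σ c_e(y(e)) is at most the total price. By (3) and (4), some labelling has penalty at most the cost of the scheme.

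Conversely, take an optimal labelling k and its states. Around each face the nonzero terms of (5) for y = δk alternate between +1 and −1. Inside the face, join the midpoint of each side with term +1 to the midpoint of the next side with term −1. These segments form disjoint simple curves that meet each edge with δk ≠ 0 exactly once. The curves are strands, their vectors add up to δk, and their prices add up to the penalty on F. ■

### 5.3. Finding a cheapest scheme

The pairings are too numerous to list. However, the pairing in Lemma 9 can be assembled from simple parts.

**Lemma 10.** There is a bounded d such that the following holds for the scheme of Lemma 9. Starting from its inactive indices and its pairs, the set {1,…,m} can be built by disjoint unions of two sets at a time, so that every set on the way is a union of at most d intervals.

*Proof.* Consider the graph whose vertices are the midpoints of the f_i, joined along the holes and by the open curves. Close each hole by a disc, with a new vertex adjacent to all midpoints on that hole. Fact C bounds the treewidth by some w′. Delete the new vertices and contract the open curves. The degrees are now at most 4.

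Take a rooted binary tree decomposition of width at most w′. Add leaves so that each vertex is assigned to its own leaf, whose bag contains it. For a tree node, let U be the set of vertices assigned below it. Every edge leaving U has an end in the bag of this tree node. So at most 4(w′+1) edges leave U.

Each maximal interval of the indices in U ends either at such an edge or at the last index of a hole. This bounds the number of intervals. ■

We now fill a table. An entry is specified by three things:

- a set U that is a union of at most d intervals;
- the states s_{i−1} and s_j for each maximal interval [i,j] of U;
- a partial sum of χ, with coordinates of absolute value at most 4|E|.

There are polynomially many entries. Each stores the least cost obtainable by the following rules.

1. If the states make i inactive, the set {i} has cost Φ_i and partial sum κ_iχ_i.
2. If the states make i and j active, the set {i,j} has cost Φ_i + Φ_j plus the price of an open strand between f_i and f_j with the required end values. The partial sum is κ_iχ_i + κ_jχ_j plus the value of χ₀ on this strand.
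3. Two entries with disjoint sets may be united if their states agree wherever their intervals abut. Costs and partial sums are added.

Finally, add to each entry with U = {1,…,m} a cheapest family of closed strands that makes the total of χ zero. Take the least result.

Every result is the cost of a scheme. By Lemma 10, the scheme of Lemma 9, or one that is no more expensive, is among them. So the least result is the required minimum.

This completes Step 4. Whenever the algorithm does not refuse, its correctness does not depend on the absence of H. By Section 2.3 and Lemma 7, a refusal in any call implies that H is a minor of G. Theorem 1 is proved. ■

## 6. IMAGE SEGMENTATION

Segmentation into two segments is monotone if all neighbours prefer equal labels. Theorem 1 also admits pairs that prefer different labels. Their number and strength may be arbitrary, provided that they lie near the frame of the image or near a few openings in it.

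**Corollary 1.** Fix b and r. Consider two-label problems on plane graphs with b marked faces, in which every negative edge has an end within r steps of a vertex of a marked face. These problems are solvable in polynomial time for arbitrary unary terms.

*Proof.* Let H be a square grid in which every bounded face is negative. Take it large enough to contain b+1 disjoint nests, each consisting of r+1 concentric cycles strictly around a central face.

Suppose that H is a minor of the given graph. Cycles of H lift to cycles of the same signs. The grid has a unique embedding in the sphere, so the lifted nests bound disjoint discs. One of these discs contains no marked face. Its central cycle is then more than r steps from all marked faces, and so has only positive edges. This is a contradiction, and Theorem 1 applies. ■

## 7. INDEPENDENT SETS AND INTEGER PROGRAMS

A graph H is an *odd minor* of a graph G if H with all edges negative is a minor of G with all edges negative.

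**Corollary 2.** Let 𝒞 be an odd-minor-closed class of graphs. If 𝒞 omits some planar graph, a maximum weight independent set in a member of 𝒞 can be found in polynomial time. Otherwise the problem is NP-hard on 𝒞.

*Proof.* Use the encoding of Section 1, with the given weights and a sufficiently large edge penalty. ■

Now consider integer linear programs with integer data, bounded variables and constraints of the form ±x_u ± x_v ≤ b. Represent a constraint by a positive edge if its two coefficients have opposite signs, and by a negative edge otherwise.

**Corollary 3.** Such programs are solvable in polynomial time if their signed graphs exclude a fixed planar signed graph as a minor.

*Proof.* Let x* be an optimum of the linear relaxation. If the program is feasible, it has an optimum in which each x_v is ⌊x*_v⌋ or ⌈x*_v⌉ [11]. Restrict the variables to these values. Replace each constraint by a large multiple of max(0, ±x_u ± x_v − b). A convex function of x_u−x_v is monotone, and a convex function of x_u+x_v is antimonotone. So Theorem 1 applies. ■

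## CONCLUSION

For two labels and arbitrary unary terms, restrictions on the signs of the pair functions and restrictions on the neighbourhood obey one criterion. Unless P = NP, a minor-closed class of signed graphs is polynomially solvable exactly when it omits a planar signed graph. The algorithms are defined on all pairwise two-label problems and never output a non-optimal labelling. A refusal implies that the input contains the excluded minor.

The degree of the polynomial grows with the excluded graph, and no practical efficiency is claimed. The proof does not show whether this degree can be made an absolute constant. It also does not cover three or more labels with arbitrary unary terms.

## REFERENCES

[1] Choi, M., Gorsky, M., Kim, G., McFarland, C., and Wiederrecht, S., Odd-Cycle-Packing-treewidth: On the Maximum Independent Set problem in odd-minor-free graph classes, arXiv preprint, 2025.

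[2] Conforti, M., Fiorini, S., Huynh, T., Joret, G., and Weltge, S., The stable set problem in graphs with bounded genus and bounded odd cycle packing number, in: Proc. SODA, 2020.

[3] Eppstein, D., Diameter and treewidth in minor-closed graph families, Algorithmica 27, 2000.

[4] Fiorini, S., Joret, G., Weltge, S., and Yuditsky, Y., Integer programs with bounded subdeterminants and two nonzeros per row, in: Proc. FOCS, 2021.

[5] Garey, M.R., Johnson, D.S., and Stockmeyer, L., Some simplified NP-complete graph problems, Theoretical Computer Science 1, 1976.

[6] Geelen, J., Gerards, B., Reed, B., Seymour, P., and Vetta, A., On the odd-minor variant of Hadwiger's conjecture, J. Combin. Theory Ser. B 99, 2009.

[7] Gerards, A.M.H., A min-max relation for stable sets in graphs with no odd-K₄, J. Combin. Theory Ser. B 47, 1989.

[8] Gollin, J.P., and Wiederrecht, S., Odd-Minors I: Excluding small parity breaks, arXiv preprint, 2023.

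[9] Gorsky, M., Seweryn, M.T., and Wiederrecht, S., Polynomial bounds for the Graph Minor Structure Theorem, arXiv preprint, 2025.

[10] Hammer, P.L., Hansen, P., and Simeone, B., Roof duality, complementation and persistency in quadratic 0–1 optimization, Mathematical Programming 28, 1984.

[11] Kimura, K., and Nakashima, K., Neighborhood persistency of the linear optimization relaxation of integer linear optimization, in: Proc. ISCO, 2022.

[12] Protopapas, E., Thilikos, D.M., and Wiederrecht, S., Colorful minors, arXiv preprint, 2025.

[13] Robertson, N., and Seymour, P.D., Graph minors. V. Excluding a planar graph, J. Combin. Theory Ser. B 41, 1986.

[14] Robertson, N., and Seymour, P.D., Graph minors. XII. Distance on a surface, J. Combin. Theory Ser. B 64, 1995.

[15] Robertson, N., and Seymour, P.D., Graph minors. XVI. Excluding a non-planar graph, J. Combin. Theory Ser. B 89, 2003.

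[16] Schlesinger, M.I., and Flach, B., Analysis of optimal labelling problems and their application to image segm
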